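# A Short Proof of Additivity for Online Path Learning with Count-Based Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online path learning with count-based gains. Cortes, Kuznetsov, Mohri, Rahmanian and Warmuth showed that these gains become additive on an auxiliary automaton, which they obtain by compiling rewrite rules into a transducer, composing and projecting. We prove their theorem in a few lines, with no transducer, for patterns of arbitrary lengths with or without gaps. The proof consists of a counting identity and an explicit transition rule. The identity alone suffices for the regret guarantees under full information, semi-bandit and full bandit feedback, which we also prove in full. The automaton is needed only to run the algorithms.

## 1. Introduction

Many structured predictions, such as translations or transcriptions, are paths in a directed acyclic graph. An online learner that competes with the best path typically faces exponentially many experts. When the gain of a path is a sum over its edges, this is no obstacle, either with full information (Takimoto and Warmuth, 2003; Koolen et al., 2010) or with partial information (György et al., 2007; Cesa-Bianchi and Lugosi, 2012).

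The scores used in language and biology applications are seldom of that form. They often count the patterns, for instance $n$-grams, that a prediction shares with a target, and one occurrence of a pattern involves several edges.

Cortes et al. (2015) treated such scores under full information. Cortes et al. (2019) handled all three feedback models through their main result, an *additivity theorem*: count-based gains are additive on a second automaton whose size does not depend on the output alphabet. Their construction rests on the compilation of context-dependent rewrite rules (Kaplan and Kay, 1994; Mohri and Sproat, 1996). Their path correspondence assumes that the compiled transducer is deterministic.

We prove the theorem without these tools and without that assumption. We first write the gain of a path as a sum over its segments. This is the double counting with which Cortes et al. finish their proof, but it can be done before any automaton exists, and it already makes the learning problem linear. We then give each state a register that holds the last few transition names. Because the regret analysis uses only the first step, it needs neither paths of equal length nor distinct labels on distinct transitions.

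Remembering the last few steps is an old device, and we do not claim it. It underlies higher edge graphs in symbolic dynamics (Lind and Marcus, 1995) and $n$-gram search in word graphs (van Noord et al., 1999). Cortes et al. (2019, Appendix A) themselves describe the outcome of their construction this way for one family of graphs. The closest direct proof we know is the line-graph reduction for costs on adjacent edges (Hu and Sotirov, 2018, Theorem 3.2, following Rostami et al.). It treats pairs of edges, adds a dummy source and sink, and checks the path correspondence in each direction. With a register the original graph is kept, so the correspondence is immediate, and one argument covers mixed pattern lengths, short paths and gaps.

Section 2 fixes the notation. Section 3 contains the additivity theorem, Section 4 the regret guarantees, and Section 5 the gappy case. Appendix A treats ensembles and Appendix B implementation. The whole proof of the additivity theorem is Appendix C.1. Appendix D explains a correction to one factor in the full bandit bound of Cortes et al. (2019).

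## 2. Notation and Setup

The *expert automaton* $\mathcal A$ is finite and acyclic, with an initial state $q_0$ and at least one final state. Its transitions have distinct names, which form the set $E$. We discard states and transitions that lie on no accepting path. The accepting paths, or *path experts*, form the set $\mathcal P$. A *segment* is a nonempty sequence of consecutive transitions. Since $\mathcal A$ is acyclic, no path repeats a transition.

In round $t\in[T]$, the adversary gives each $e\in E$ a symbol $\mathrm{out}_t(e)$ from an alphabet $\Sigma$ and chooses a target $y_t\in\Sigma^*$. These choices may depend on earlier rounds. We extend $\mathrm{out}_t$ to sequences by concatenation. The learner draws $\pi_t\in\mathcal P$ and gains $G_t(\pi_t)$, where
$$G_t(\pi)=\mathcal U(\mathrm{out}_t(\pi),y_t)$$
for a fixed function $\mathcal U\ge0$.

With *full information*, the learner then sees $y_t$ and all outputs. With *semi-bandit* feedback, it sees $y_t$ and the outputs along $\pi_t$. With *full bandit* feedback, it sees only $G_t(\pi_t)$. Its regret against $\pi^*\in\mathcal P$ is
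$$R_T(\pi^*)=\sum_{t=1}^T\big(G_t(\pi^*)-G_t(\pi_t)\big).$$

## 3. Additivity of Count-Based Gains

Fix distinct nonempty patterns $\theta_1,\dots,\theta_p\in\Sigma^*$, and let $n$ be the largest of their lengths. Let $\Theta_i(y)$ be the number of occurrences of $\theta_i$ in $y$. The *count-based gain* is
$$\mathcal U(x,y)=\sum_{i=1}^p\Theta_i(x)\,\Theta_i(y).\tag{1}$$

### 3.1 Labels

A *label* is a segment whose length is that of some pattern. Let $E'$ be the set of labels, and let $S(\pi)$ be the set of labels that are segments of $\pi$. For $s\in E'$, put
$$g_{s,t}=\begin{cases}\Theta_i(y_t)&\text{if }\mathrm{out}_t(s)=\theta_i,\\0&\text{if }\mathrm{out}_t(s)\text{ is not a pattern.}\end{cases}$$

**Lemma 1.** *For all $t$ and all $\pi\in\mathcal P$, we have $G_t(\pi)=\sum_{s\in S(\pi)}g_{s,t}$.*

### 3.2 The Automaton $\mathcal A'$

For $u\in E^*$, let $[u]$ be the last $n-1$ names of $u$, or all of $u$ if it is shorter. The states of $\mathcal A'$ are pairs $(q,h)$, where $q$ is a state of $\mathcal A$ and $h\in E^*$ is the *register*. The initial state is $(q_0,\epsilon)$, and $(q,h)$ is final when $q$ is. Each transition $e\colon q\to q'$ of $\mathcal A$ gives a *step*
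$$(q,h)\longrightarrow(q',[he]),\qquad\text{carrying the labels that are suffixes of }he.\tag{2}$$
Only reachable states are kept.

A step with $j\ge1$ labels is drawn as a chain of $j$ transitions, one per label, through new non-final states. A step with no label is an $\epsilon$-transition. A transition $a$ with label $s$ has gain $g_{a,t}=g_{s,t}$, and an $\epsilon$-transition has gain zero.

For example, suppose that the pattern lengths are 1 and 3. Along the path $e_1e_2e_3e_4$, the register holds $\epsilon,\ e_1,\ e_1e_2,\ e_2e_3,\ e_3e_4$. The four steps carry $\{e_1\}$, $\{e_2\}$, $\{e_3,e_1e_2e_3\}$ and $\{e_4,e_2e_3e_4\}$.

**Proposition 2.** *Rule (2) defines a bijection $\pi\mapsto\pi'$ between the accepting paths of $\mathcal A$ and those of $\mathcal A'$. The path $\pi'$ carries each label of $S(\pi)$ once and carries no other label.*

The automaton $\mathcal A'$ is acyclic because $\mathcal A$ is. It depends only on $\mathcal A$ and the pattern lengths, and not on $\Sigma$ or $t$. A step is determined by the segment $he$, so there is at most one step for each segment of length at most $n$. Each step has at most $n$ transitions.

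Lemma 1 and Proposition 2 give the theorem of Cortes et al. (2019, Section 3.2). All three statements are proved in Appendix C.1.

**Theorem 3 (additivity).** *For all $t\in[T]$ and all $\pi\in\mathcal P$,*
$$\mathcal U(\mathrm{out}_t(\pi),y_t)=\sum_{a\in\pi'}g_{a,t}.$$

**Remark.** The rewrite rules of Cortes et al. emit one symbol $\#s$ for each $s\in S(\pi)$, so their path $\pi'$ and ours have the same labels and gains. If all patterns have length $n$, our $\epsilon$-transitions form a tree rooted at the initial state, and no other transition enters that tree. Contracting it leaves exactly one transition per label and merges only the paths shorter than $n$. We will not need this contraction.

## 4. Algorithms

Let $\mathbf v_\pi\in\{0,1\}^{E'}$ be the indicator vector of $S(\pi)$. Lemma 1 says that $G_t(\pi)=\mathbf v_\pi\cdot\mathbf g_t$, and we apply standard linear methods to these vectors. Write
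$$M=|E'|,\qquad K=\max_\pi|S(\pi)|,\qquad N=|\mathcal P|,$$
and let $B>0$ bound all $g_{s,t}$. We assume $M,N\ge2$, since otherwise one path, known in advance, is best in every round.

Cortes et al. use $M$ for the number of transitions of their automaton and $K$ for the length of its longest path. Those numbers are at least as large as ours, so bounds in our parameters imply bounds in theirs.

The three guarantees below are proved in Appendix C.2. Appendix B shows how to run the algorithms on $\mathcal A'$.

### 4.1 Full Information: Component Hedge on Labels

Let $W$ be the convex hull of the vectors $\mathbf v_\pi$, and let
$$\Delta(\mathbf w\|\mathbf x)=\sum_i\Big(w_i\ln\frac{w_i}{x_i}+x_i-w_i\Big)\ge0.$$
The *projection* of $\mathbf x$ is the minimizer of $\Delta(\cdot\|\mathbf x)$ over $W$.

We use the algorithm of Koolen et al. (2010), with gains in place of losses. As in Rahmanian and Warmuth (2017), we start from a projected point: $\mathbf w_1$ is the projection of $\mathbf w_0=\mathbf 1/M$. In round $t$, draw $\pi_t$ so that $\mathbf v_{\pi_t}$ has mean $\mathbf w_t$. Then let $\mathbf w_{t+1}$ be the projection of $(w_{t,s}\exp(\eta g_{s,t}))_s$.

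**Theorem 4.** *For a suitable $\eta$ and every $\pi^*\in\mathcal P$,*
$$\mathbb E\,R_T(\pi^*)\le BK\sqrt{2T\ln M}.$$

This implies the bound $BK\sqrt{2T\ln(KM)}+BK\ln(KM)$ of Cortes et al.

### 4.2 Semi-Bandit: Exponential Weights with Covering Paths

Both bandit algorithms form estimates $\tilde{\mathbf g}_t$ and draw $\pi_t$ from
$$\bar p_t=(1-\alpha)p_t+\alpha\mu,\qquad p_t(\pi)\propto\exp\Big(\eta\sum_{\tau<t}\mathbf v_\pi\cdot\tilde{\mathbf g}_\tau\Big),$$
where $\mu$ is a fixed exploration distribution.

Following György et al. (2007), let $C\subseteq\mathcal P$ satisfy $\bigcup_{\pi\in C}S(\pi)=E'$, and let $\mu$ be uniform on $C$. Let $m_{s,t}$ be the probability under $\bar p_t$ that $s\in S(\pi)$, and set
$$\tilde g_{s,t}=\frac{g_{s,t}\mathbf 1\{s\in S(\pi_t)\}+\beta}{m_{s,t}}.$$
Semi-bandit feedback determines these estimates.

**Theorem 5.** *Let $\delta\in(0,1)$. For suitable $\eta,\alpha,\beta$, with probability at least $1-\delta$, every $\pi^*\in\mathcal P$ satisfies*
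$$R_T(\pi^*)\le2B\sqrt{TK}\Big(\sqrt{4K|C|\ln N}+\sqrt{M\ln(M/\delta)}\Big).$$

### 4.3 Full Bandit: ComBand on Labels

Let $V$ be the span of all the vectors $\mathbf v_\pi$. Let $\mu$ be any distribution whose support also spans $V$, for example the uniform one. Let $\lambda_{\min}$ be the least nonzero eigenvalue of $\mathbb E_\mu[\mathbf v_\pi\mathbf v_\pi^\top]$. Following Cesa-Bianchi and Lugosi (2012), set
$$P_t=\mathbb E_{\bar p_t}[\mathbf v_\pi\mathbf v_\pi^\top],\qquad\tilde{\mathbf g}_t=G_t(\pi_t)\,P_t^+\mathbf v_{\pi_t},$$
where $P_t^+$ is the pseudo-inverse.

**Theorem 6.** *Let $U>0$ bound all path gains $G_t(\pi)$. For suitable $\eta,\alpha$ and every $\pi^*\in\mathcal P$,*
$$\mathbb E\,R_T(\pi^*)\le2U\sqrt{\Big(\frac{K}{M\lambda_{\min}}+1\Big)TM\ln N}.$$

One can always take $U=KB$. Cortes et al. state this bound with $2K$ in place of $K$ and with $B$ in place of $U$. Their $B$ must here be read as a bound on path gains. Appendix D shows that no algorithm satisfies the statement if $B$ bounds only single transitions.

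## 5. Extension to Patterns with Gaps

Fix $\gamma\in[0,1]$. A *gappy occurrence* of $\theta_i$ in $y$ is a set of positions $j_1<\dots<j_r$ at which $y$ spells $\theta_i$. It has gap $k=j_r-j_1+1-r$ and weight $\gamma^k$, with $0^0=1$. Now let $\Theta_i(y)$ be the total weight of these occurrences, and define $\mathcal U$ by (1).

Let $S(\pi)$ consist of the pairs $(s,k)$ in which $s$ is a subsequence of $\pi$ with gap $k$ and with the length of some pattern. Put $E'=\bigcup_\pi S(\pi)$. The label $(s,k)$ has gain $\gamma^k\Theta_i(y_t)$ if $\mathrm{out}_t(s)=\theta_i$, and gain zero if $\mathrm{out}_t(s)$ is not a pattern. In rule (2), take $[u]=u$, and let the step carry the labels given by subsequences of $he$ that end in $e$.

**Theorem 7.** *With these definitions, Lemma 1, Proposition 2 and Theorems 3–6 hold for gappy count-based gains.*

Let $L$ be the length of the longest path expert. The parameter $M$ in the regret bounds is at most $L|E|^n$. The steps of $\mathcal A'$, however, now form the prefix tree of $\mathcal P$, which can be exponentially large. The next proposition shows that the same growth occurs in every construction with these labels, including the one by rewrite rules. Both statements are proved in Appendix C.3.

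**Proposition 8.** *Let $n\ge2$. Consider any automaton with transitions labeled in $E'\cup\{\epsilon\}$ whose accepting paths have exactly the gappy label sets $S(\pi)$, $\pi\in\mathcal P$. For every $\ell\ge n$, it has at least as many transitions as there are path experts of length $\ell$.*

## 6. Conclusion and Open Problems

The additivity theorem follows from counting each pattern occurrence at its last transition. The counting identity governs the regret, and the register automaton governs the running time.

We leave two questions. (1) Cortes et al. ask about cyclic expert automata with an infinite regular set of patterns. A bounded register does not settle that case. (2) For gappy gains with fixed $\gamma<1$, one can shorten the register and ignore long gaps. What is the best resulting trade-off between time and regret?

## References

A. V. Aho and M. J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18(6), 1975.

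J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

N. Cesa-Bianchi and G. Lugosi. Combinatorial bandits. *Journal of Computer and System Sciences*, 78(5), 2012.

C. Cortes, V. Kuznetsov, M. Mohri, and M. K. Warmuth. On-line learning algorithms for path experts with non-additive losses. In *COLT*, 2015.

C. Cortes, V. Kuznetsov, M. Mohri, H. Rahmanian, and M. K. Warmuth. Online non-additive path learning under full and partial information. In *ALT*, 2019. arXiv:1804.06518.

A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *JMLR*, 8, 2007.

H. Hu and R. Sotirov. Special cases of the quadratic shortest path problem. *Journal of Combinatorial Optimization*, 35, 2018. arXiv:1611.07682.

R. M. Kaplan and M. Kay. Regular models of phonological rule systems. *Computational Linguistics*, 20(3), 1994.

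W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *COLT*, 2010.

D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

M. Mohri and R. Sproat. An efficient compiler for weighted rewrite rules. In *ACL*, 1996.

G. van Noord, G. Bouma, R. Koeling, and M.-J. Nederhof. Robust grammatical analysis for spoken dialogue systems. *Natural Language Engineering*, 5(1), 1999. arXiv:cs/9906026.

H. Rahmanian and M. K. Warmuth. Online dynamic programming. In *NIPS*, 2017.

E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *JMLR*, 4, 2003.

## Appendix A. Application to Ensembles of Structured Predictors

To combine $r\ge2$ predictors over $\ell\ge n$ positions, take states $0,\dots,\ell$ with $r$ parallel transitions between consecutive states. For $n$-gram gains,
$$K=\ell-n+1,\qquad M=Kr^n,\qquad N=r^\ell.$$

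Under full information, start from $\mathbf w_0=r^{-n}\mathbf 1$. Then $\Delta(\mathbf v_{\pi^*}\|\mathbf w_0)=Kn\ln r$. With this value in place of $K\ln M$, the proof of Theorem 4 gives regret at most $BK\sqrt{2Tn\ln r}$.

The $r^n$ paths whose choice of predictor has period $n$ cover all labels, so Theorem 5 applies with $|C|=r^n$. Theorem 6 applies directly.

## Appendix B. Computing with $\mathcal A'$

**Exponential weights.** We use the recursion of Takimoto and Warmuth (2003). Give a transition $a$ with label $s$ the weight $x(a)=\exp(\eta\sum_{\tau<t}\tilde g_{s,\tau})$, and give $\epsilon$-transitions weight 1. By Proposition 2, $p_t(\pi)$ is proportional to the product of the weights on $\pi'$. One backward pass over the states $b$ of $\mathcal A'$ computes
$$H(b)=\mathbf 1\{b\text{ final}\}+\sum_{a\colon b\to b'}x(a)H(b').$$
To sample, leave $b$ by $a$ with probability $x(a)H(b')/H(b)$, and stop with the remaining probability. These probabilities telescope to $p_t(\pi)$.

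To find the probability of avoiding a set of labels, set their weights to zero and divide the new value of $H$ at the initial state by the old one. Inclusion–exclusion on sets of one or two labels gives the first and second moments of $\mathbf v_\pi$. The uniform distribution on $\mathcal P$ is the case $x\equiv1$, and $C$ can be enumerated. So $m_{s,t}$ and $P_t$ take polynomially many operations in $|\mathcal A'|$ and $|C|$.

**Component Hedge.** A *unit flow* gives nonnegative values to the transitions, with inflow 1 at the initial state. Outflow equals inflow at non-final states and is at most inflow at final states. Every mixture of accepting paths gives a unit flow.

Conversely, given a unit flow $f$, leave each state by $a$ with probability $f(a)$ divided by the inflow, and stop otherwise. By induction in topological order, $a$ is used with probability $f(a)$. Hence $W$ is the image of the unit flows under the map that adds up the values of equally labeled transitions.

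The projection is therefore a convex program of size $O(|\mathcal A'|)$, and its solution supplies the sampler. Like Cortes et al., we treat projections as exact.

**Many short paths.** For gains without gaps, if every path expert has length at least $n$, then each segment $he$ in (2) is a prefix of a label. There are then at most $nM$ steps.

Otherwise, one can save space as in Aho and Corasick (1975), by letting $[u]$ be the longest suffix of $u$ that is a proper prefix of a label. If $xe$ is a suffix of $ue$ and a prefix of a label, then $x$ is a suffix of $[u]$. Hence $[[u]e]=[ue]$, and the same labels are suffixes of $[u]e$ and of $ue$. The proof of Proposition 2 uses only these two properties. There are now at most $nM$ pairs $(q,h)$ with $h\ne\epsilon$.

## Appendix C. Proofs

### C.1 Additivity

**Lemma 1.** *$G_t(\pi)=\sum_{s\in S(\pi)}g_{s,t}$.*

*Proof.* Since $\pi$ repeats no transition, the occurrences of $\theta_i$ in $\mathrm{out}_t(\pi)$ correspond one-to-one to the labels $s\in S(\pi)$ with $\mathrm{out}_t(s)=\theta_i$. Each contributes $\Theta_i(y_t)$ to both sides. All other labels have gain zero. ∎

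**Proposition 2.** *Rule (2) defines a bijection $\pi\mapsto\pi'$ of accepting paths, and $\pi'$ carries exactly the labels of $S(\pi)$, once each.*

*Proof.* The steps leaving $(q,h)$ correspond one-to-one to the transitions leaving $q$, and $(q,h)$ is final exactly when $q$ is. This gives the bijection.

Since $[[u]e]=[ue]$, the register after a prefix $u$ of $\pi$ is $[u]$. Labels have length at most $n$, so the same labels are suffixes of $[u]e$ and of $ue$. The step for $e$ therefore carries exactly the members of $S(\pi)$ that end in $e$. Each member of $S(\pi)$ ends in exactly one transition of $\pi$. ∎

**Theorem 3.** *$\mathcal U(\mathrm{out}_t(\pi),y_t)=\sum_{a\in\pi'}g_{a,t}$.*

*Proof.* Both sides equal $\sum_{s\in S(\pi)}g_{s,t}$, the left by Lemma 1 and the right by Proposition 2. ∎

### C.2 Regret Bounds

Cortes et al. quote these bounds from the additive literature. For completeness, we give the standard arguments of Koolen et al. (2010), György et al. (2007) and Cesa-Bianchi and Lugosi (2012) in terms of labels. All three start from the usual mirror descent inequality (see Audibert et al., 2014). We write $\mathbb E_t$ for expectation over the draw of $\pi_t$, given everything before that draw.

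**Lemma 9.** *Let $W\subset\mathbb R^d_{\ge0}$ be compact and convex, and suppose that it contains a strictly positive vector. Let $\mathbf w_1$ be the projection of a strictly positive $\mathbf w_0$. For arbitrary $\mathbf z_t\in\mathbb R^d$, let $\mathbf w_{t+1}$ be the projection of $(w_{t,i}\exp(\eta z_{t,i}))_i$. Then every $\mathbf v\in W$ satisfies*
$$\eta\sum_t\mathbf v\cdot\mathbf z_t\le\Delta(\mathbf v\|\mathbf w_0)+\sum_{t,i}w_{t,i}\big(\exp(\eta z_{t,i})-1\big).$$

*Proof.* The projection $\mathbf x^*$ of a positive $\mathbf x$ is positive, because $w\ln w$ has slope $-\infty$ at zero. By first-order optimality,
$$\Delta(\mathbf v\|\mathbf x)-\Delta(\mathbf v\|\mathbf x^*)=\Delta(\mathbf x^*\|\mathbf x)+\sum_i(v_i-x_i^*)\ln\frac{x_i^*}{x_i}\ge0.$$
Hence $\Delta(\mathbf v\|\mathbf w_1)\le\Delta(\mathbf v\|\mathbf w_0)$, and
$$\Delta(\mathbf v\|\mathbf w_{t+1})\le\Delta(\mathbf v\|\mathbf w_t)-\eta\,\mathbf v\cdot\mathbf z_t+\sum_iw_{t,i}\big(\exp(\eta z_{t,i})-1\big).$$
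Sum over $t$ and use $\Delta\ge0$. ∎

Put $z_t(\pi)=\mathbf v_\pi\cdot\tilde{\mathbf g}_t$. Apply the lemma to the simplex over $\mathcal P$, where projection is normalization, with $\mathbf w_0$ uniform. We have $\exp(x)\le1+x+x^2$ for $x\le1$. So if $\eta z_t\le1$ throughout, every $\pi^*$ satisfies
$$\sum_tz_t(\pi^*)\le\frac{\ln N}\eta+\sum_{t,\pi}p_t(\pi)\big(z_t(\pi)+\eta z_t(\pi)^2\big).\tag{3}$$
Below, $G^*=\sum_tG_t(\pi^*)$ and $\widehat G=\sum_tG_t(\pi_t)$.

*Proof of Theorem 4.* Rescale so that $B=1$. The set $W$ contains a positive vector because every label lies on a path expert. Let $k=|S(\pi^*)|$. If $k=0$, the regret is at most zero. Otherwise,
$$\Delta(\mathbf v_{\pi^*}\|\mathbf w_0)=k\ln M+1-k\le K\ln M.$$
Take $\eta=\ln(1+x)$ with $x=\sqrt{2\ln M/T}$. By convexity, $\exp(\eta g)-1\le xg$ for $g\in[0,1]$. Lemma 9 now gives
$$(x-x^2/2)\,G^*\le\eta G^*\le K\ln M+x\sum_t\mathbf w_t\cdot\mathbf g_t.$$
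Since $G^*\le KT$ and $\mathbf w_t\cdot\mathbf g_t=\mathbb E_tG_t(\pi_t)$, the expected regret is at most $(K\ln M)/x+xKT/2=K\sqrt{2T\ln M}$. ∎

*Proof of Theorem 5.* Rescale so that $B=1$, and set
$$\eta=\sqrt{\frac{\ln N}{4K^2|C|T}},\qquad\alpha=2\eta K|C|,\qquad\beta=\sqrt{\frac{K\ln(M/\delta)}{MT}}.$$
The claimed bound equals
$$2\alpha KT+\frac{\ln N}\eta+\beta MT+\frac K\beta\ln\frac M\delta.\tag{4}$$
If $\alpha>1/2$ or $\beta>1$, then (4) exceeds $KT$ and holds for any parameters. Assume otherwise.

Fix $s$, and let $X=g_{s,t}-g_{s,t}\mathbf 1\{s\in S(\pi_t)\}/m_{s,t}$. Then $X\le1$, $\mathbb E_tX=0$ and $\mathbb E_tX^2\le1/m_{s,t}$. Therefore
$$\mathbb E_t\exp\big(\beta(g_{s,t}-\tilde g_{s,t})\big)\le(1+\beta^2/m_{s,t})\exp(-\beta^2/m_{s,t})\le1.$$
Iterate over $t$, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, every $s$ satisfies $\sum_t(g_{s,t}-\tilde g_{s,t})\le\beta^{-1}\ln(M/\delta)$. On this event, for every $\pi^*$,
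$$Z:=\max_\pi\sum_tz_t(\pi)\ge G^*-\frac K\beta\ln\frac M\delta.\tag{5}$$

Since $m_{s,t}\ge\alpha/|C|$ and $m_{s,t}\tilde g_{s,t}\le2$, we have $0\le\eta z_t\le1$. Moreover,
$$\sum_\pi\bar p_t(\pi)z_t(\pi)=\sum_sm_{s,t}\tilde g_{s,t}=G_t(\pi_t)+\beta M.$$
By Cauchy–Schwarz and the covering property,
$$\sum_\pi\bar p_t(\pi)z_t(\pi)^2\le K\sum_sm_{s,t}\tilde g_{s,t}^2\le2K\sum_s\tilde g_{s,t}\le2K\sum_{\pi\in C}z_t(\pi).$$
Apply (3) to the path attaining $Z$, multiply by $1-\alpha$, and use $(1-\alpha)p_t\le\bar p_t$. This gives
$$(1-\alpha)Z\le\frac{\ln N}\eta+\widehat G+\beta MT+2\eta K|C|\,Z.$$
The last term is $\alpha Z$. Move it to the left, and use (5) and $G^*\le KT$. It follows that $G^*-\widehat G$ is at most (4). ∎

*Proof of Theorem 6.* Rescale so that $U=1$, and set
$$\eta=\sqrt{\frac{\ln N}{T(M+K/\lambda_{\min})}},\qquad\alpha=\frac{\eta K}{\lambda_{\min}}.$$
The claimed bound equals $\alpha T+(\ln N)/\eta+\eta MT$. It is trivial if $\alpha>1$, so assume $\alpha\le1$.

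The matrix $P_t$ has range $V$, and its eigenvalues on $V$ are at least $\alpha\lambda_{\min}$. Thus $|z_t(\pi)|\le K/(\alpha\lambda_{\min})=1/\eta$. By Lemma 1,
$$\mathbb E_tz_t(\pi)=\mathbf v_\pi^\top P_t^+P_t\,\mathbf g_t=G_t(\pi).$$
Also, $\mathbb E_tz_t(\pi)^2\le\mathbf v_\pi^\top P_t^+\mathbf v_\pi$, and the mean of the right side under $\bar p_t$ is $\operatorname{tr}(P_t^+P_t)\le M$.

Take expectations in (3), multiply by $1-\alpha$, and use $(1-\alpha)p_t\le\bar p_t$ and $G_t\ge0$. This gives
$$(1-\alpha)\,\mathbb EG^*\le\frac{\ln N}\eta+\mathbb E\widehat G+\eta MT.$$
Since $G^*\le T$, the bound follows. ∎

### C.3 Patterns with Gaps

*Proof of Theorem 7.* Since $\pi$ repeats no transition, the occurrences of $\theta_i$ with gap $k$ correspond one-to-one to the labels $(s,k)\in S(\pi)$ with $\mathrm{out}_t(s)=\theta_i$. Each contributes $\gamma^k\Theta_i(y_t)$ to both sides of Lemma 1.

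The bijection in Proposition 2 is unchanged. The register holds the whole prefix, so the step for $e$ again carries exactly the members of $S(\pi)$ that end in $e$. Theorem 3 follows as before. The proofs of Theorems 4–6 do not depend on what the labels are. ∎

*Proof of Proposition 8.* We use a standard cut-and-paste argument. Say that a path of the given automaton *mentions* $e\in E$ if $e$ occurs in one of its labels.

For each $\pi\in\mathcal P$ of length $\ell$, fix an accepting path with label set $S(\pi)$. Take its shortest prefix that mentions all transitions of $\pi$, and let $a(\pi)$ be the last transition of that prefix. Some $e\in\pi$ is first mentioned at $a(\pi)$. Since $\ell\ge n\ge2$, every transition of $\pi$ shares a label of $S(\pi)$ with $e$. So the suffix starting with $a(\pi)$ also mentions all of $\pi$.

Suppose that $a(\pi)=a(\sigma)$. Join the prefix for $\pi$ and the suffix for $\sigma$ at this common transition. The result is an accepting path that mentions all of $\pi$ and all of $\sigma$. Its label set is $S(\rho)$ for some $\rho\in\mathcal P$, so $\rho$ contains every transition of $\pi$ and of $\sigma$. As $\rho$ leaves each state at most once, both are prefixes of $\rho$. They have equal length, so $\pi=\sigma$. Thus $\pi\mapsto a(\pi)$ is injective. ∎

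## Appendix D. Transition Gains vs Path Gains

Let $\mathcal A$ consist of two paths of length $K$ with no common transition. Take the single pattern $\mathtt a$ and the targets $y_t=\mathtt a$. Then $B=1$, $M=2K$ and $N=2$, and uniform $\mu$ has $\lambda_{\min}=K/2$. If $B$ bounds single transitions, the bound of Cortes et al. (2019, Section 4.3) becomes $2\sqrt{(2K+4)T\ln2}$.

In each round, let a fair coin choose one path to output $\mathtt a^K$, while the other outputs $\mathtt b^K$. Every learner gains $KT/2$ in expectation. The better path in hindsight gains $KT/2+K|Y-T/2|$, where $Y$ is binomial with parameters $T$ and $1/2$. Hence, for every learner, some fixed sequence of outputs forces expected regret $\Omega(K\sqrt T)$. For large $K$ this exceeds the bound above, so the factor $U$ in Theorem 6 cannot be replaced by $B$.
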